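\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{bm}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Span}{\mathrm{span}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\smin}{\sigma_{\min}}

\title{Proving the Fairness-Accuracy Trade-off for Kernel Models\\ by Plane Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A kernel model can trade fairness against accuracy through the choice of its hypothesis space.
Tan, Yeom, Fredrikson and Talwalkar place this space between a fair subspace and a predictive subspace, and their main theorem gives its distance to each in operator norm.
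We derive both distances from the formula for projecting a point of the plane onto a line.
Beyond the decompositions that define the hypothesis space, the proof needs only Pythagoras' theorem and trigonometry.
It establishes the accuracy identity as published, and the fairness identity in every case in which it is true.
The latter is false in general: when the fair subspace has larger dimension than the predictive one, the distance equals one.
The same proof shows that the published value is correct in all dimensions as a one-sided distance.
\end{abstract}

\section{Introduction}

Learned models that inform decisions about people are often required to be fair with respect to a protected attribute, and meeting this requirement can cost accuracy.
For kernel methods, \citet{Tan20} describe the cost geometrically.
They estimate a \emph{fair subspace} $\cF$ and a \emph{predictive subspace} $\cG$ of a reproducing kernel Hilbert space (RKHS), and train in a \emph{model subspace} $\cM$ lying between the two.
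Their Theorem~1 gives closed forms for $\|\cP_\cF-\cP_\cM\|$ and $\|\cP_\cG-\cP_\cM\|$, where $\cP$ denotes orthogonal projection.

In this work, we give a simpler, self-contained derivation of these norms.
The key observation is that a single family of orthogonal planes describes all three subspaces.
When one of these planes is viewed as $\mathbb{C}$, the generators of $\cF$, $\cM$ and $\cG$ that lie in it become $1$, $e^{i\beta}$ and $e^{i\theta}$.
Projection onto the line through $e^{it}$ is the map $z\mapsto(z+e^{2it}\bar z)/2$, so the difference of two such projections scales all lengths in the plane by the same factor.
Each operator norm is then the largest factor that occurs.

The published statement needs one correction.
If $\dim\cF>\dim\cG$, part of $\cF$ is orthogonal to all of the planes, which forces $\|\cP_\cF-\cP_\cM\|=1$.
The published formula for this norm therefore cannot be proved as it stands.
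We determine the norm in all cases, and we show that the published formula always gives the largest distance from a unit function in $\cM$ to $\cF$.
This is the quantity that the construction was designed to control.

\paragraph{Outline}
Section~\ref{sec:setup} recalls the construction of $\cM$.
Section~\ref{sec:norms} states the theorem and compares it, and its proof, with the published ones.
Section~\ref{sec:app} gives the consequences for predictions at unseen points.
Complete proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Additional Related Work}
The tools we use are classical.
Principal angles and the associated planes go back to \citet{Jordan75}, and their computation by a singular value decomposition (SVD) is treated by \citet{Bjorck73}.
The closest work in method is that of \citet{Wedin83}, who derives properties of a pair of subspaces from those of two lines in a plane, through a normal form for pairs of projections.
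Describing a subspace by phases $e^{i\theta_j}$ is standard in calibrated geometry \citep[\S8]{Lotay18}, and $z\mapsto e^{2it}\bar z$ is the usual formula for a reflection.
Our contribution is to apply these ideas to the three subspaces at once, in planes that the definition of $\cM$ already supplies.

For subspaces of equal dimension, the norm of the difference of the projections is the sine of the largest principal angle \citep[Theorem~I.5.5]{Stewart90}.
We call this the \emph{sine theorem}.
Recent accounts deduce it from Wedin's normal form \citep[\S2]{Plevnik26}, or by completing both bases and comparing two off-diagonal blocks \citep[Lemma~3]{An26}.
Our proof does not invoke it.

For unequal dimensions, it is well known that the norm equals one and that a one-sided distance, the containment gap, remains informative; see \citet[\S2.6]{Mandolesi22}.
The space $\cF_0$ below is called a projective subspace in that paper.
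We know of no earlier correction or second proof of the theorem of \citet{Tan20}.

\section{Using Principal Vectors to Describe the Model Subspace}
\label{sec:setup}

Our notation follows \citet{Tan20}.
Let $\cH_\kappa$ be the real RKHS of a kernel $\kappa$, let $\bm K$ be the kernel matrix of the training points $\bm x_1,\dots,\bm x_n$, and put $\bm\phi\coloneqq(\kappa(\cdot,\bm x_1),\dots,\kappa(\cdot,\bm x_n))$.
Thus $\langle\bm\phi\bm v,\bm\phi\bm w\rangle=\bm v^\top\bm K\bm w$.
A single subscript on a matrix selects a column.

\subsection{Pairing the Fair and Predictive Subspaces}

The subspaces $\cF$ and $\cG$ have bases $\bm\phi\bm Q$ and $\bm\phi\bm A$, where $\bm Q\in\R^{n\times r}$, $\bm A\in\R^{n\times d}$ and, as in the original setting, $1\le d\le r$.
How $\bm Q$ and $\bm A$ are estimated plays no role here.
The orthogonal diagonalizations $\bm Q^\top\bm K\bm Q=\bm M\bm\Lambda\bm M^\top$ and $\bm A^\top\bm K\bm A=\bm T\bm\Omega\bm T^\top$ give orthonormal bases $\bm\psi\coloneqq\bm\phi\bm Q\bm M\bm\Lambda^{-1/2}$ of $\cF$ and $\bm\chi\coloneqq\bm\phi\bm A\bm T\bm\Omega^{-1/2}$ of $\cG$.
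Fix any thin SVD of their matrix of inner products,
\[
\big[\langle\psi_k,\chi_l\rangle\big]_{k,l}
=\bm\Lambda^{-1/2}\bm M^\top\bm Q^\top\bm K\bm A\bm T\bm\Omega^{-1/2}
=\bm U\bm\Sigma\bm V^\top,
\]
with singular values $\sigma_1,\dots,\sigma_d$, the least of which is $\smin$.

The \emph{principal vectors} are $f_j\coloneqq\bm\psi\bm U_j$ and $g_j\coloneqq\bm\chi\bm V_j$ for $j=1,\dots,d$.
Since $\bm U$ and $\bm V$ have orthonormal columns, the $f_j$ are orthonormal in $\cF$ and the $g_j$ form an orthonormal basis of $\cG$.
Expanding in the basis $\bm\psi$ gives
\begin{equation}
\label{eq:pair}
\cP_\cF\,g_j=\bm\psi\,\bm U\bm\Sigma\bm V^\top\bm V_j=\sigma_jf_j,
\end{equation}
and in particular $0\le\sigma_j\le1$.
We write $\cF_0\coloneqq\Span\{f_j\}_{j=1}^d$, and $\cR$ for the orthogonal complement of $\cF_0$ in $\cF$, which has dimension $r-d$.

\subsection{Defining the Model Subspace}

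Given a trade-off parameter $\epsilon\in[0,1]$, put $\gamma_j\coloneqq\max\{\sigma_j,\epsilon\}$.
Put $\rho_j\coloneqq\sqrt{(1-\gamma_j^2)/(1-\sigma_j^2)}$ if $\sigma_j<1$, and $\rho_j\coloneqq0$ otherwise.
The model subspace of \citet{Tan20} is
\begin{equation}
\label{eq:model}
\cM\coloneqq\Span\{\xi_j\}_{j=1}^d,
\qquad
\xi_j\coloneqq(\gamma_j-\rho_j\sigma_j)f_j+\rho_jg_j.
\end{equation}

\section{Computing the Operator Norms}
\label{sec:norms}

\paragraph{Problem Setup}
Define
\[
a\coloneqq\sqrt{1-\max\{\epsilon^2,\smin^2\}},
\qquad
b\coloneqq\max\Big\{0,\ \epsilon\sqrt{1-\smin^2}-\smin\sqrt{1-\epsilon^2}\Big\}.
\]
Theorem~1 of \citet{Tan20} asserts the fairness identity $\|\cP_\cF-\cP_\cM\|=a$ and the accuracy identity $\|\cP_\cG-\cP_\cM\|=b$.

\subsection{Characterizing the Trade-off}

The following theorem evaluates both norms under the original hypotheses.

\begin{theorem}
\label{thm:main}
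For all $1\le d\le r$ and $\epsilon\in[0,1]$, the subspace \eqref{eq:model} satisfies
\begin{equation}
\label{eq:main}
\|\cP_\cF-\cP_\cM\|=
\begin{cases}
a&\text{if }r=d,\\
1&\text{if }r>d,
\end{cases}
\qquad\qquad
\|\cP_\cG-\cP_\cM\|=b.
\end{equation}
Moreover, in both cases,
\begin{equation}
\label{eq:onesided}
\|\cP_{\cF_0}-\cP_\cM\|=\|(I-\cP_\cF)\cP_\cM\|=a.
\end{equation}
\end{theorem}

The published accuracy identity thus always holds.
The published fairness identity holds exactly when $r=d$ or $\epsilon=\smin=0$, and \eqref{eq:onesided} gives two versions of it that hold without restriction.

The failure is easy to see at $\epsilon=1$, where $\cM=\cF_0$ and $a=0$.
The published identity would give $\cM=\cF$, which is impossible whenever $r>d$.
For a concrete instance, let $\bm K=\bm I_3$, let $\bm Q$ consist of the first two columns of $\bm I_3$, and let $\bm A=(1,0,1)^\top$.
Then $\cM=\Span\{\phi_1\}$ and $(\cP_\cF-\cP_\cM)\phi_2=\phi_2$.

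\subsection{Comparing the Proofs}

The published proof first expands the Gram matrix of the $\xi_j$ to check that they are orthonormal.
It then finds the principal angles between $\cM$ and $\cF$ from a second SVD, splits $\cP_\cF-\cP_\cM$ using orthogonal complements, and cites a result on the singular values of the two pieces.
That result is where equal dimensions are needed.
The accuracy identity is obtained by subtracting angles, with no derivation of the principal angles between $\cM$ and $\cG$.
The shortest completion we know from standard results keeps the Gram computation, computes the angles for both pairs, applies the sine theorem twice, and treats $r>d$ separately.

In our proof, the one-line identity \eqref{eq:phase} replaces the Gram computation and both angle computations.
The one-line identity \eqref{eq:line} replaces the sine theorem together with its proof.
There is no second SVD and no eigenvalue computation, and the case $r>d$ is one more term in a sum of squares.

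\section{Application to Generalization}
\label{sec:app}

\citet{Tan20} use $\|\cP_\cF-\cP_\cM\|$ to bound the error, at an unseen point, of approximating a fair function from $\cM$.
When $r>d$, Theorem~\ref{thm:main} shows that this norm does not decrease with $\epsilon$.
The following bounds restore the dependence on $\epsilon$.

\begin{proposition}
\label{prop:gen}
For every input $\bm x$,
\begin{align}
|h(\bm x)-(\cP_\cF h)(\bm x)|
&\le\sqrt{\kappa(\bm x,\bm x)}\;a\,\|h\|
&&\text{for }h\in\cM,\label{eq:gen1}\\
|h(\bm x)-(\cP_\cM h)(\bm x)|
&\le\sqrt{\kappa(\bm x,\bm x)}\,\Big(a\|h\|+\|\cP_\cR h\|+\|h-\cP_\cF h\|\Big)
&&\text{for }h\in\cH_\kappa.\label{eq:gen2}
\end{align}
\end{proposition}

By \eqref{eq:gen1}, every model in $\cM$ is close to a function in the fair subspace, with the published constant.
In the converse bound \eqref{eq:gen2}, the term $\|\cP_\cR h\|$ cannot be removed.
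Without it, taking $\epsilon=1$ would force every $h\in\cR$ to vanish identically.

\section{Conclusions}

The trade-off theorem of \citet{Tan20} reduces to a statement about three lines in a plane.
This gives both operator norms by one elementary computation, and it identifies the part $\cR$ of the fair subspace that the published fairness identity overlooks.
The construction of $\cM$ needs no change.
A remaining statistical question is how large $\|\cP_\cR h\|$ is when $h$ is an optimal fair predictor.

\appendix
\section{Appendix}

\subsection{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta_j\coloneqq\arccos\sigma_j$, $\alpha\coloneqq\arccos\epsilon$ and $\beta_j\coloneqq\arccos\gamma_j=\min\{\theta_j,\alpha\}$, all in $[0,\pi/2]$.
By \eqref{eq:pair}, any function in $\cF$ orthogonal to $f_j$ is also orthogonal to $g_j$.
Hence the spaces $\cE_j\coloneqq\Span\{f_j,g_j\}$ are orthogonal to one another and to $\cR$.

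The unit vectors $f_j$ and $g_j$ have inner product $\cos\theta_j$.
We may therefore identify $\cE_j$ isometrically with the Euclidean plane $\mathbb{C}$ (with its real axis if $\theta_j=0$) so that $f_j=1$ and $g_j=e^{i\theta_j}$.
By definition $\rho_j\sin\theta_j=\sin\beta_j$, both sides being zero if $\sigma_j=1$.
So \eqref{eq:model} reads
\begin{equation}
\label{eq:phase}
\xi_j=\cos\beta_j+\rho_j\big(e^{i\theta_j}-\cos\theta_j\big)=e^{i\beta_j}.
\end{equation}
Thus $\cF_0$, $\cM$ and $\cG$ are orthogonal sums of one line from each $\cE_j$, at angles $0$, $\beta_j$ and $\theta_j$ respectively.
To project $h\in\cH_\kappa$ onto one of them, we project each $h_j\coloneqq\cP_{\cE_j}h$ onto the corresponding line and add.
The projection of $z\in\mathbb{C}$ onto the line at angle $t$ is
\begin{equation}
\label{eq:line}
p_t(z)=\mathrm{Re}\big(ze^{-it}\big)\,e^{it}=\tfrac12\big(z+e^{2it}\bar z\big),
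\qquad\text{so}\qquad
|p_s(z)-p_t(z)|=|\sin(s-t)|\,|z|.
\end{equation}
Since $\cP_\cF=\cP_{\cF_0}+\cP_\cR$, Pythagoras' theorem gives
\begin{align}
\|(\cP_\cF-\cP_\cM)h\|^2&=\sum_{j=1}^d\sin^2\beta_j\,\|h_j\|^2+\|\cP_\cR h\|^2,\label{eq:sumF}\\
\|(\cP_\cG-\cP_\cM)h\|^2&=\sum_{j=1}^d\sin^2(\theta_j-\beta_j)\,\|h_j\|^2.\label{eq:sumG}
\end{align}
We have $\sum_j\|h_j\|^2+\|\cP_\cR h\|^2\le\|h\|^2$, and we may take $h$ to be any $\xi_j$, or a unit vector of $\cR$ if $r>d$.
Each squared operator norm is therefore the largest coefficient in its sum, where the coefficient $1$ of $\|\cP_\cR h\|^2$ counts only if $r>d$.

Both $\beta_j=\min\{\theta_j,\alpha\}$ and $\theta_j-\beta_j=\max\{0,\theta_j-\alpha\}$ lie in $[0,\pi/2]$ and are nondecreasing in $\theta_j$.
Their sines are thus largest when $\sigma_j=\smin$, and for that $j$,
\[
\sin\beta_j=\sqrt{1-\gamma_j^2}=a,
\qquad
\sin(\theta_j-\beta_j)=\max\{0,\ \sin\theta_j\cos\alpha-\cos\theta_j\sin\alpha\}=b.
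\]
This proves \eqref{eq:main}.
Finally, the last term of \eqref{eq:sumF} disappears if we replace $\cF$ by $\cF_0$.
It also disappears if we restrict $h$ to $\cM$, where the left side equals $\|(I-\cP_\cF)h\|^2$.
In both cases the maximum over unit $h$ is $a^2$, attained at the same $\xi_j$, which proves \eqref{eq:onesided}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
The reproducing property and the Cauchy--Schwarz inequality give $|u(\bm x)|\le\sqrt{\kappa(\bm x,\bm x)}\,\|u\|$ for all $u\in\cH_\kappa$.
For \eqref{eq:gen1}, take $u=(I-\cP_\cF)\cP_\cM h$ and apply \eqref{eq:onesided}.
For \eqref{eq:gen2}, take
\[
u=h-\cP_\cM h=(\cP_{\cF_0}-\cP_\cM)h+\cP_\cR h+(h-\cP_\cF h),
\]
and apply the triangle inequality and \eqref{eq:onesided}.
\end{proof}

\begin{thebibliography}{9}

\bibitem[An et~al.(2026)]{An26}
K.~An, J.~Li, D.~Goldfarb, and S.~Ma.
Demystifying manifold constraints in LLM pre-training.
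arXiv:2605.04418, 2026.

\bibitem[Bj\"orck and Golub(1973)]{Bjorck73}
\AA.~Bj\"orck and G.~H. Golub.
Numerical methods for computing angles between linear subspaces.
\emph{Mathematics of Computation}, 27:579--594, 1973.

\bibitem[Jordan(1875)]{Jordan75}
C.~Jordan.
Essai sur la g\'eom\'etrie \`a $n$ dimensions.
\emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 3:103--174, 1875.

\bibitem[Lotay(2018)]{Lotay18}
J.~D. Lotay.
Calibrated submanifolds.
arXiv:1810.08709, 2018.

\bibitem[Mandolesi(2022)]{Mandolesi22}
A.~L.~G. Mandolesi.
Asymmetric metrics on the full Grassmannian of subspaces of different dimensions.
arXiv:2208.05026, 2022.

\bibitem[Plevnik and Rani(2026)]{Plevnik26}
L.~Plevnik and J.~Rani.
Schatten isometries of Grassmann spaces.
arXiv:2611.19919, 2026.

\bibitem[Stewart and Sun(1990)]{Stewart90}
G.~W. Stewart and J.-G. Sun.
\emph{Matrix Perturbation Theory}.
Academic Press, 1990.

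\bibitem[Tan et~al.(2020)]{Tan20}
Z.~Tan, S.~Yeom, M.~Fredrikson, and A.~Talwalkar.
Learning fair representations for kernel models.
In \emph{AISTATS}, PMLR 108:155--166, 2020.
The statement and proof discussed here are those of arXiv:1906.11813.

\bibitem[Wedin(1983)]{Wedin83}
P.-\AA. Wedin.
On angles between subspaces of a finite dimensional inner product space.
In \emph{Matrix Pencils}, Lecture Notes in Mathematics 973, pages 263--285. Springer, 1983.

\end{thebibliography}

\end{document}
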